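# JOINTLY PRIVATE PACKING AND COVERING SEMIDEFINITE PROGRAMS WITH LOGARITHMIC DEPENDENCE ON THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known differentially private algorithms for packing and covering semidefinite programs (SDPs) lose a factor polynomial in the dimension $d$. We show that this loss is avoidable for the dual programs, where individuals own matrices and each must be told whether theirs is selected. Under joint differential privacy, we find in polynomial time a nearly largest subset whose sum is at most $bI$, as soon as the supply $b$ is polylogarithmic. The bound does not depend on the width, and its $\log d$ dependence is optimal. Covering and mixed constraints also cost only logarithmic factors in $d$. The standard route to joint privacy, which publishes private prices or some other private message, cannot achieve this: it needs supply $\Omega(d^{1/4})$. Finally, for arbitrary convex packing constraints, we show that joint privacy is possible essentially when a small random sample of the individuals supports a good solution.

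## 1 INTRODUCTION

Many semidefinite programs are assembled from matrices contributed by individuals. Recent work studies how to solve the covering program $\min\{\mathrm{Tr}(X):\langle A_i,X\rangle\ge1,\ X\succeq0\}$ and its packing counterpart when each $A_i$ is a private record (Song et al., 2025; Anonymous, 2027). The algorithm of Anonymous (2027) violates $\widetilde O(\sqrt d\,W^{3/2}/(\alpha^2\epsilon))$ constraints, where $\alpha$ is the accuracy and the width $W$ is the optimum times the bound on $\|A_i\|_2$. For linear programs of bounded width, the dimension enters only through logarithms (Hsu et al., 2014a; Ene et al., 2026). We ask whether private semidefinite programming has to pay a polynomial in $d$.

In several of the motivating applications, the desired object is the dual solution. Robust estimation decides which samples to keep (Cheng et al., 2019), and experimental design decides which subjects to enroll (Allen-Zhu et al., 2021). After bounding each individual's weight and rescaling so that $0\preceq A_i\preceq I$, the two duals are the packing problem

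$$\mathsf{OPT}=\max_{y\in[0,1]^N}\Big\{\sum_i y_i:\ \sum_i y_iA_i\preceq bI\Big\}\tag{1}$$

and the covering problem

$$\mathsf{OPT}=\min_{y\in[0,1]^N}\Big\{\sum_i y_i:\ \sum_i y_iA_i\succeq bI\Big\}.\tag{2}$$

Since $y_i$ must depend on $A_i$, the appropriate notion is *joint differential privacy* (JDP) (Kearns et al., 2014). Agent $i$ receives $y_i$, and the outputs of all other agents together must reveal little about $A_i$. The question is how large the *supply* $b$ must be.

The usual way to obtain JDP is a *billboard algorithm* (Hsu et al., 2014b). It publishes a differentially private message, from which each agent computes its output using its own record. Here the natural message is a private primal solution $X$, read as a price matrix.

We show that polylogarithmic supply suffices, and that no billboard algorithm comes close. Our result allows each agent a menu of options $o\in\{0,\dots,k\}$. Option $o$ has a symmetric matrix $A_{io}$ and a value $v_{io}\in[0,1]$, with $A_{i0}=0$ and $v_{i0}=0$. A *fractional assignment* $y$ gives each agent a distribution $y_i$ over its options, and is *integral* if each $y_i$ is a point mass. Write

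$$M(y)=\sum_{i,o}y_{io}A_{io},\qquad \mathrm{val}(y)=\sum_{i,o}y_{io}v_{io},\qquad |y|=\sum_i(1-y_{i0}).$$

Throughout, $C$ is a sufficiently large absolute constant.

**Theorem 1.1.** *Let $0<\epsilon,\alpha\le1$ and $0<\delta,\beta\le1/2$, and put*

$$L=\log\frac{3Nd}{\beta}\cdot\log\frac{2Nk}{\delta}\cdot\log\frac2\delta .$$

*In each setting below, there is a polynomial-time algorithm that is $(\epsilon,\delta)$-JDP on all inputs obeying the stated bound on $A_{io}$. With probability at least $1-\beta$, it returns an integral assignment $\hat y$ with the following guarantee.*

*(i) Packing. Suppose $0\preceq A_{io}\preceq I$ and $b\ge CL/(\alpha^2\epsilon^2)$. Then, for every fractional $y$ with $M(y)\preceq bI$,*

$$M(\hat y)\preceq bI,\qquad \mathrm{val}(\hat y)\ge\mathrm{val}(y)-\alpha(|y|+b).$$

*(ii) Covering and mixed constraints. Suppose $\|A_{io}\|_2\le1$. Let a symmetric matrix $B$ and a number $n\ge1$ be public, and suppose some fractional $y$ has $M(y)\preceq B$ and $|y|\le n$. Then*

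$$M(\hat y)\preceq B+\Delta I,\qquad|\hat y|\le n+\Delta,\qquad \Delta=C\Big(\frac{\sqrt{nL}}{\epsilon}+\log\frac{2d}\beta\Big).$$

**Remark 1.1.** In (1) with at least $b$ agents we have $\mathsf{OPT}\ge b$. Part (i) therefore selects an exactly feasible set of at least $(1-2\alpha)\mathsf{OPT}$ agents, with no knowledge of $\mathsf{OPT}$ or of the width. For (2), apply part (ii) to $-A_i$ and $B=-bI$, with a public $n\ge\mathsf{OPT}$. It selects at most $(1+\alpha)n$ agents whose sum is at least $(1-\alpha)bI$, provided $b$ is at least a large constant times $(n/b)L/(\alpha\epsilon)^2$. So covering depends on the width $n/b$, but only logarithmically on $d$.

Our second result rules out every method that first releases a private primal solution, or any other private summary.

**Theorem 1.2.** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\le1$, $d\ge1/c$, $1/c\le b\le c\,d^{1/4}/\epsilon$ and $\delta\le c/b$. No $(\epsilon,\delta)$-private billboard algorithm, whatever its running time, returns a feasible fractional solution of value $(1-c)\mathsf{OPT}$ with probability $1-c$ on every instance of (1) with $N=\lceil4b\rceil$.*

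Our third result identifies what governs joint privacy in general. In a *convex packing problem*, each agent has a type $\tau_i$, which determines a value $v_i\in[0,1]$. Weights $y\in\mathbb R_{\ge0}^N$ are feasible if $\sum_iy_i\mathbf 1_{\tau_i}$ belongs to a fixed convex, downward-closed family of weightings of the types. We assume that the feasible set of each input $S$ is closed and contains $0$. Let $R$ contain each agent independently with probability $q$, and define

$$\mathsf{SUB}_{q,U}(S)=\mathbb E_R\max\Big\{\sum_iv_iy_i:\ y\text{ feasible},\ 0\le y\le\tfrac Uq\mathbf 1_R\Big\}.$$

**Theorem 1.3.** *Let $0<\epsilon,\alpha\le1$ and $0<\delta\le 1/2$. The following hold for every convex packing problem.*

*(i) Suppose $1/q$ is an integer and $q\le\alpha^3\epsilon^2/(C\log^2(2N/\delta))$. There is an $(\epsilon,\delta)$-JDP algorithm that always returns feasible weights in $[0,U]$, with expected value at least $\mathsf{SUB}_{q,U}(S)-\alpha UN$. It solves $O(q^{-2}\log(2N/\delta))$ non-private convex programs.*

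*(ii) Let $K=\lfloor1/\epsilon\rfloor$ and suppose $q=3/(\alpha K)\le1$. Consider an $(\epsilon,\delta)$-JDP algorithm for up to $NK$ agents, whose weights lie in $[0,U]$ and are feasible with probability $1-\beta$. If its expected value is at least $V$ on every input containing $S$, then*

$$V\le(1+\alpha)\,\mathsf{SUB}_{q,\,3U/\alpha}(S)+3(\delta+\beta)UKN.$$

Thus sampling at rate about $\epsilon^2$ suffices for joint privacy, and sampling at rate about $\epsilon$, with a relaxed weight cap, is necessary. Part (ii) also shows that (1) requires $b=\Omega(\log d/\epsilon)$ (Corollary 7.1).

**Comparison with prior work.** We know of no earlier JDP guarantee specific to semidefinite constraints. For packing linear programs with $d$ resources, the diagonal case of part (i), Huang & Zhu (2018) improved on Hsu et al. (2016). They obtain additive error $\alpha N$ with supply $\widetilde O(\sqrt d/(\alpha\epsilon))$. Theorem 1.1 improves the dependence on $d$ exponentially for menus of polynomial size. Their matching lower bound uses agents with exponentially many options, which is consistent with our $\log k$ factor.

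To compare parameters with Anonymous (2027), cap the dual variables of their covering program at a $1/s$ fraction of its optimum, the density used in their algorithm. This gives (1) with $b=s/W$. We therefore need $s=\widetilde O(W/(\alpha^2\epsilon^2))$ for the dual, where they need $s=\widetilde O(\sqrt d\,W^{3/2}/(\alpha^2\epsilon))$ for the primal. We do not improve their primal bound. We also leave open the correct power of $1/\epsilon$, which lies between one and two.

### 1.1 Our technique

We compute a price matrix, but never release it and never add noise to it. The algorithm maximizes the value, plus an entropy term for each agent, minus a matrix exponential penalty. Each agent then samples independently from its optimal distribution. This sampling is the only source of privacy.

Changing one agent moves the distributions of all the others, so ordinary composition would lose a polynomial in $N$. We avoid composition through an exact identity, equation (5). It equates the price change felt by the changed agent with a sum of two nonnegative terms. One measures the movement of the price matrix. The other is the *total* divergence of all the other agents' outputs. An agent rarely chooses an option whose price exceeds its value by much, so both terms are small however large the trace of the price matrix is. This removes the width.

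For Theorem 1.2, half of the agents hold a weak spike near a hidden direction, and a good solution must reject them. A message that lets agents recognize their own spikes confines the hidden direction to a set of measure about $e^{-\sqrt d}$. Hypercontractivity shows that a private message computed from $m$ noisy copies of the direction cannot confine it to measure below $e^{-O(m^2)}$.

For Theorem 1.3, we split the agents into small markets many times and average the solutions. Two agents rarely share a market, which shrinks the Euclidean sensitivity of the average.

### 1.2 Related Work

**Private linear and semidefinite programming.** The constraint-private model is due to Hsu et al. (2014a). Besides the works above, Chu & Zhang (2026) treat general symmetric cones, with a number of violated constraints polynomial in the dimension. These algorithms all release a primal point.

**Joint privacy.** Cummings et al. (2015) give a billboard solver for linear programs with error about $\sqrt N$ and logarithmic dependence on the number of constraints. It is a commutative precedent for Theorem 1.1(ii), and Theorem 1.2 shows that its billboard structure cannot carry over to matrices. Aliakbarpour et al. (2025) separated JDP from the billboard model for multitask learning. Our separation is for a convex allocation problem.

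**Origins of the tools.** Stability from regularization is classical (Bousquet & Elisseeff, 2002), and Kothari et al. (2022) use stable sample weights for private robust estimation. We also use the matrix exponential potential (Arora & Kale, 2007) and independent rounding (Raghavan & Thompson, 1987). The lower bound draws on the second-moment method for spiked matrices (Perry et al., 2018), hypercontractive bounds on one-way communication (Gavinsky et al., 2007), and max-information (Rogers et al., 2016). Averaging over markets is related to sample-and-aggregate (Nissim et al., 2007) and private prediction (Dwork & Feldman, 2018).

## 2 PRELIMINARIES

**Notation.** We write $\langle A,X\rangle=\mathrm{Tr}(AX)$, and $\|\cdot\|_2$, $\|\cdot\|_F$ for the spectral and Frobenius norms. Logarithms are natural. The entropy $\mathrm{Ent}(p)=-\sum_op_o\log p_o$ satisfies

$$\sum_op_ot_o+\mathrm{Ent}(p)\le\log\sum_oe^{t_o},\tag{3}$$

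with equality when $p_o\propto e^{t_o}$.

**Differential privacy.** An input has $N$ slots. A slot may be empty, meaning that all its matrices and values are zero. Neighboring inputs differ in one slot, which covers addition, deletion and replacement.

An algorithm is $(\epsilon,\delta)$-DP if its output laws on neighbors satisfy $P(\mathcal E)\le e^\epsilon P'(\mathcal E)+\delta$ for all events $\mathcal E$. It is $(\epsilon,\delta)$-JDP if, for neighbors differing in slot $i$, this holds for the joint output of all agents other than $i$. A billboard algorithm publishes an $(\epsilon,\delta)$-DP tuple of functions $h=(h_1,\dots,h_N)$ and sets $y_i=h_i(A_i)\in[0,1]$. Any coins used by the agents can be included in $h$.

We use two standard facts (Dwork & Roth, 2014), both for $\epsilon\le1$. By *group privacy*, changing $g\le1/\epsilon$ slots gives parameters $(1,eg\delta)$. By the *Gaussian mechanism*, a vector of $\ell_2$-sensitivity $\Delta$ becomes $(\epsilon,\delta)$-DP after adding noise of standard deviation $\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$ to each coordinate.

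**Matrix Bernstein inequality** (Tropp, 2012). Let $Y_i$ be independent, centered, symmetric $d\times d$ matrices with $\|Y_i\|_2\le2$ and $\sum_i\mathbb EY_i^2\preceq mI$. With probability at least $1-\beta$,

$$\lambda_{\max}\Big(\sum_iY_i\Big)\le\sqrt{2m\log(d/\beta)}+2\log(d/\beta).$$

**Hypercontractivity** (O'Donnell, 2014, Chapters 9 and 11). On the uniform cube and on Gaussian space, the noise operator with correlation $\rho\in[0,1]$ satisfies $\|T_\rho\phi\|_{L^2}\le\|\phi\|_{L^{1+\rho^2}}$. Consequently, a subset $D$ of the cube with measure $\nu(D)$ satisfies $\mathbb E[\mathbf 1_D\,T_\rho\mathbf 1_D]\le\nu(D)^{2/(1+|\rho|)}$ for all $\rho\in[-1,1]$.

## 3 REGULARIZED ASSIGNMENT WITH A HIDDEN PRICE MATRIX

Algorithm 1 has one mode for each part of Theorem 1.1. The parameter $a$ is a fee for taking a nonzero option, which offsets the entropy gained by doing so.

---

**Algorithm 1** Regularized Assignment with Independent Rounding

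1. **Input:** the menus, the public parameters, and a mode in $\{\mathsf{pack},\mathsf{mix}\}$. Let $\kappa=\epsilon^2/(24\log(2/\delta))$.
2. In mode $\mathsf{pack}$, let $a=\alpha/4$, $\mu=a/\log(2Nk/\delta)$, $\eta=\kappa\mu$, and
$$\Psi(M)=3N\,\mathrm{Tr}\exp\big(\eta(M-(1-a)bI)\big).$$
3. In mode $\mathsf{mix}$, append a diagonal entry $1$ to each $A_{io}$ with $o\ge1$, an entry $0$ to $A_{i0}$, and an entry $n$ to $B$. Let $\mu=\sqrt{\log(2d)/(\kappa n\log(2Nk))}$, $a=\mu\log(2Nk)$, $\eta=\kappa\mu$, and
$$\Psi(M)=\eta^{-1}\log\mathrm{Tr}\exp\big(\eta(M-B)\big).$$
4. Let $u_{i0}=0$. For $o\ge1$, let $u_{io}=v_{io}-a$ in mode $\mathsf{pack}$ and $u_{io}=-a$ in mode $\mathsf{mix}$.
5. Compute the fractional assignment $p$ maximizing the strictly concave function
$$F(p)=\sum_{i,o}u_{io}p_{io}+\mu\sum_i\mathrm{Ent}(p_i)-\Psi(M(p)).$$
6. **Output** to each agent $i$ an independent sample $o_i\sim p_i$.

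---

The next theorem reduces privacy to two stability conditions, neither of which loses a factor in the number of agents.

**Theorem 3.1.** *Let $P=\prod_jp_j$ and $P'=\prod_jp'_j$ have full support. Draw $(o_j)\sim P$ and set*

$$\ell_j=\log\frac{p_{jo_j}}{p'_{jo_j}},\qquad J_j=\sum_o(p_{jo}-p'_{jo})\log\frac{p_{jo}}{p'_{jo}}.$$

*If $\sum_jJ_j\le2\kappa$ and $\Pr[\max_j\ell_j>12\kappa]\le\delta/2$, then $P(\mathcal E)\le e^\epsilon P'(\mathcal E)+\delta$ for every event $\mathcal E$.*

*Proof.* Let $\lambda=2\log(2/\delta)/\epsilon\ge1$, so that $12\kappa\lambda\le1$. Let $\tilde\ell_j=\ell_j\mathbf 1[\ell_j\le12\kappa]$.

Since $J_j$ is the sum of the two Kullback–Leibler divergences, $\mathbb E\tilde\ell_j\le\mathbb E\ell_j\le J_j$. Also $J_j=\mathbb E[\ell_j(1-e^{-\ell_j})]$. The function $x(1-e^{-x})$ is nonnegative everywhere and at least $x^2/2$ for $x\le1$. Hence $\mathbb E\tilde\ell_j^2\le2J_j$.

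Using $e^x\le1+x+x^2$ for $x\le1$, we get $\mathbb Ee^{\lambda\tilde\ell_j}\le e^{3\lambda^2J_j}$. By independence and Markov's inequality,

$$\Pr\Big[\sum_j\tilde\ell_j>\epsilon\Big]\le e^{6\lambda^2\kappa-\lambda\epsilon}=e^{-\lambda\epsilon/2}=\delta/2.$$

So the likelihood ratio of $P$ to $P'$ exceeds $e^\epsilon$ with $P$-probability at most $\delta$. □

## 4 STABILITY OF THE PRICES

### 4.1 Optimality conditions

Define the *price matrix* $X=\nabla\Psi(M(p))\succ0$, and let $\bar A_j=\sum_op_{jo}A_{jo}$. In modes $\mathsf{pack}$ and $\mathsf{mix}$ respectively,

$$X=3N\eta\,e^{\eta(M(p)-(1-a)bI)}\qquad\text{and}\qquad X=\frac{e^{\eta(M(p)-B)}}{\mathrm{Tr}\,e^{\eta(M(p)-B)}}.$$

The entropy forces the maximizer into the interior, so the first-order conditions give

$$p_{jo}=\frac1{Z_j}\exp\Big(\frac{u_{jo}-\langle A_{jo},X\rangle}{\mu}\Big).\tag{4}$$

Option $0$ contributes $1$ to the normalizer, so $Z_j\ge1$.

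**Lemma 4.1.** *Every agent has $\langle\bar A_j,X\rangle\le2$. With probability at least $1-\delta/2$, all sampled options have $\langle A_{jo_j},X\rangle\le2$.*

*Proof.* In mode $\mathsf{mix}$ we have $\mathrm{Tr}X=1$, so every price is at most $1$. In mode $\mathsf{pack}$, the equality case of (3) gives

$$\langle\bar A_j,X\rangle=\sum_op_{jo}u_{jo}+\mu\,\mathrm{Ent}(p_j)-\mu\log Z_j\le1+\mu\log(k+1)\le2.$$

By (4), an option of price above $2$ has probability at most $e^{-1/\mu}\le\delta/(2Nk)$. A union bound finishes the proof. □

### 4.2 Analysis

Fix two inputs that differ in slot $i$, and use primes for the second. Let

$$H=\|X'^{1/2}-X^{1/2}\|_F.$$

**Lemma 4.2.** *(a) $\langle M(p')-M(p),X'-X\rangle\ge4H^2/\eta$.*

*(b) If $A$ is a convex combination of option matrices and $\langle A,X\rangle\le2$, then*

$$-2\sqrt2H\le\langle A,X'-X\rangle\le2\sqrt2H+H^2.$$

*The same holds with $X$ and $X'$ exchanged.*

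*Proof.* (a) In mode $\mathsf{pack}$, $\eta(M(p')-M(p))=\log X'-\log X$. In mode $\mathsf{mix}$ the two sides differ by a multiple of $I$, which is orthogonal to $X'-X$. Let $(x_r,e_r)$ and $(x'_s,e'_s)$ be orthonormal eigenpairs of $X$ and $X'$. Expanding the traces gives

$$\langle\log X'-\log X,X'-X\rangle=\sum_{r,s}\langle e_r,e_s'\rangle^2(\log x'_s-\log x_r)(x'_s-x_r),$$

$$H^2=\sum_{r,s}\langle e_r,e'_s\rangle^2\big(\sqrt{x'_s}-\sqrt{x_r}\big)^2.$$

Cauchy–Schwarz applied to $\int_x^{x'}t^{-1/2}dt$ gives $4(\sqrt{x'}-\sqrt x)^2\le(x'-x)(\log x'-\log x)$, which proves (a).

(b) In mode $\mathsf{pack}$, let $z=\|A^{1/2}X^{1/2}\|_F\le\sqrt2$ and $z'=\|A^{1/2}X'^{1/2}\|_F$. Since $A\preceq I$, we have $|z'-z|\le H$. The claim follows from

$$\langle A,X'-X\rangle=2z(z'-z)+(z'-z)^2.$$

In mode $\mathsf{mix}$, write $X'-X=X'^{1/2}E+EX^{1/2}$ with $E=X'^{1/2}-X^{1/2}$. Both square roots have unit Frobenius norm, so $|\langle A,X'-X\rangle|\le2H$. □

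**Theorem 4.1.** *Algorithm 1 is $(\epsilon,\delta)$-JDP in both modes.*

*Proof.* We verify the conditions of Theorem 3.1 for the agents $j\ne i$. Their menus are the same in both inputs, so (4) gives

$$\log\frac{p_{jo}}{p'_{jo}}=\frac{\langle A_{jo},X'-X\rangle}{\mu}+\log\frac{Z'_j}{Z_j}.\tag{$*$}$$

Multiply by $p_{jo}-p'_{jo}$ and sum over $o$. The normalizers cancel, leaving $\mu J_j=\langle\bar A_j-\bar A'_j,X'-X\rangle$. Summing over $j\ne i$ yields the identity

$$\mu\sum_{j\ne i}J_j+\langle M(p')-M(p),X'-X\rangle=\langle\bar A'_i,X'-X\rangle+\langle\bar A_i,X-X'\rangle.\tag{5}$$

By Lemmas 4.1 and 4.2(b), each term on the right is at most $2\sqrt2H$. Lemma 4.2(a) then gives

$$\mu\sum_{j\ne i}J_j\le4\sqrt2H-\frac{4H^2}\eta\le2\eta.$$

Hence $\sum_{j\ne i}J_j\le2\kappa$, which is the first condition. The left side is nonnegative, so also $H\le\sqrt2\eta$.

Moreover $H\le\sqrt2$. In mode $\mathsf{pack}$ this holds because $\eta\le1$. In mode $\mathsf{mix}$ it holds because $H^2=2-2\langle X^{1/2},X'^{1/2}\rangle$. Thus $2\sqrt2H+H^2\le6\eta$.

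Average $(*)$ under $p'_j$. The left side becomes $-\mathrm{KL}(p'_j\|p_j)\le0$, so

$$\log\frac{Z'_j}{Z_j}\le\frac{\langle\bar A'_j,X-X'\rangle}\mu\le6\kappa.$$

For an option of price at most $2$ under $X$, the first term on the right of $(*)$ is also at most $6\kappa$. By Lemma 4.1, $\max_j\ell_j\le12\kappa$ with probability at least $1-\delta/2$, which is the second condition. □

## 5 PROOF OF THEOREM 1.1

*Proof.* Privacy is Theorem 4.1. For utility, (3) applied to each agent shows that the fee pays for the entropy:

$$\mu\sum_i\mathrm{Ent}(p_i)-a|p|\le\mu N\log(1+ke^{-a/\mu})\le\mu.\tag{6}$$

**Packing.** Here $\mu\le1$, so (6) gives $F(p)\le\mathrm{val}(p)+1-\Psi(M(p))$. Let $M(y)\preceq bI$. Obtain $y^\circ$ by scaling the nonzero options of $y$ by $1-2a$. The assumption on $b$ gives $\eta ab\ge\log(3Nd)$, so $\Psi(M(y^\circ))\le3Nd\,e^{-\eta ab}\le1$. Since $\mathrm{val}(y)\le|y|$,

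$$F(p)\ge F(y^\circ)\ge(1-2a)(\mathrm{val}(y)-a|y|)-1\ge\mathrm{val}(y)-3a|y|-1.$$

Combining the two bounds,

$$\mathrm{val}(p)\ge\mathrm{val}(y)-3a|y|-2+\Psi(M(p)).\tag{7}$$

Taking $y$ to give everyone option $0$ shows that $\Psi(M(p))\le N+2\le3N$. Therefore $M(p)\preceq(1-a)bI$.

Apply Bernstein's inequality to $Y_i=A_{io_i}-\bar A_i$, for which $\sum_i\mathbb EY_i^2\preceq M(p)\preceq bI$. With probability $1-\beta/2$, the deviation is at most $\sqrt{2b\log(2d/\beta)}+2\log(2d/\beta)\le ab$. Hence $M(\hat y)\preceq bI$.

The variance of $\mathrm{val}(\hat y)$ is at most $\mathrm{val}(p)$. By the scalar Bernstein inequality and (7), with probability $1-\beta/2$,

$$\mathrm{val}(\hat y)\ge(1-a)\mathrm{val}(p)-\frac{\log(2/\beta)}a\ge\mathrm{val}(y)-4a|y|-2-\frac{\log(2/\beta)}a.$$

Since $4a=\alpha$ and $2+\log(2/\beta)/a\le\alpha b$, part (i) follows.

**Covering and mixed constraints.** We work with the enlarged matrices, of dimension at most $2d$. The promised $y$ has $F(y)\ge-an-\log(2d)/\eta$, while (6) gives $F(p)\le\mu-\Psi(M(p))$. Hence

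$$\lambda_{\max}(M(p)-B)\le\Psi(M(p))\le\mu+an+\frac{\log(2d)}\eta=:\Delta_0=O\big(\sqrt{nL}/\epsilon\big).$$

The appended entry gives $|p|\le n+\Delta_0$, and $\sum_i\mathbb EY_i^2\preceq|p|I$. With probability $1-\beta$, rounding therefore adds at most $\sqrt{2(n+\Delta_0)\log(2d/\beta)}+2\log(2d/\beta)$. The total is at most $\Delta$, and the two diagonal blocks give the two claims.

**Running time.** By optimality of $p$ and Pinsker's inequality, $F(p)-F(\tilde p)\ge\frac\mu2\sum_i\|p_i-\tilde p_i\|_1^2$ for every fractional $\tilde p$. Let $\xi=\min(\delta,\beta)/5$. The ellipsoid method thus finds a $\tilde p$ whose product law is within total variation $\xi$ of the exact one, in time polynomial in the input size and $\log(1/(\alpha\epsilon\xi))$. Running Algorithm 1 with $\delta/5$ and $\beta/2$ absorbs this error and changes only $C$. □

## 6 PROOF OF THEOREM 1.2

Suppose that such a billboard algorithm exists. In this section, $o(1)$ denotes a quantity tending to zero as $c\to0$, uniformly in the other parameters.

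### 6.1 The hard distribution

Let $G$ be the symmetric Gaussian matrix with density proportional to $e^{-d\|G\|_F^2/4}$, and let $\tilde G=G\,\mathbf 1[\|G\|_2\le3]$. We use the standard facts that $\mathbb E\|G\|_2^2=O(1)$ and that $\Pr[\|G\|_2>3]\to0$ as $d\to\infty$. For $w\in\mathbb R^d$, let $x(w)=\mathrm{sign}(w)/\sqrt d$. This is a point of the cube $\{\pm d^{-1/2}\}^d$, whose uniform measure we call $\nu$.

Split the agents into $m=\lceil N/g\rceil$ groups of size at most $g=\min\{N,\lfloor1/\epsilon\rfloor\}$. Changing one group has privacy parameters $(1,\delta')$ with $\delta'=eg\delta$. The hypotheses give

$$m=o(d^{1/4}),\qquad m\delta'=o(1).$$

Draw independent $w,\xi_1,\dots,\xi_m\sim\mathcal N(0,I_d)$ and put $w_t=w+\xi_t$. Agent $i$ in group $t$ receives an independent fair bit $\chi_i$, an independent copy $G_i$ of $G$, and the record

$$A_i=\frac I2+\frac18\Big(\tilde G_i+\frac{\chi_i}4\,x(w_t)x(w_t)^\top\Big).$$

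Then $0\preceq A_i\preceq I$.

### 6.2 Two lemmas

The first lemma says that any one test can detect only a few spikes.

**Lemma 6.1.** *For a measurable function $f$ from symmetric matrices to $[0,1]$, let*

$$D_f=\{x:\ \mathbb E f(G)-\mathbb Ef(G+xx^\top/4)\ge1/2\},$$

*where $x$ ranges over the cube. Then $\nu(D_f)\le e^{-\sqrt d}$.*

*Proof.* Suppose that $D=D_f$ has larger measure. The density of $G+xx^\top/4$ relative to $G$ is $\Lambda_x=\exp(d\,x^\top Gx/8-d/64)$, and $\mathbb E\Lambda_x\Lambda_{x'}=\exp(d\langle x,x'\rangle^2/32)$. Let $\Lambda$ be the average of $\Lambda_x$ over $D$. Then

$$\tfrac12\le\mathbb E[(f-\tfrac12)(1-\Lambda)]\le\tfrac12\sqrt{\mathbb E\Lambda^2-1},$$

so $\mathbb E\Lambda^2\ge2$.

Now let $\zeta\sim\mathcal N(0,1)$, $\theta=\zeta/(4\sqrt d)$ and $\rho=\tanh\theta$. For independent uniform $x,x'\in D$,

$$\mathbb E\Lambda^2=\mathbb E_\zeta\,\mathbb E_{x,x'}e^{\theta d\langle x,x'\rangle}=\mathbb E_\zeta\Big[(\cosh\theta)^d\,\frac{\mathbb E[\mathbf 1_DT_\rho\mathbf 1_D]}{\nu(D)^2}\Big].$$

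We have $(\cosh\theta)^d\le e^{\zeta^2/32}$. By hypercontractivity, the fraction is at most $\nu(D)^{-2|\rho|}\le e^{|\zeta|/2}\le e^{(1+\zeta^2)/4}$. Thus

$$\mathbb E\Lambda^2\le e^{1/4}\,\mathbb Ee^{9\zeta^2/32}=4e^{1/4}/\sqrt7<2,$$

a contradiction. □

The second lemma says that a private algorithm cannot place $w$ in a very small set.

**Lemma 6.2.** *Let $D$ be the output of a $(1,\delta')$-DP algorithm with finite range, run on $S=(w_1,\dots,w_m)$. Associate with each possible output a set $\Gamma_D\subseteq\mathbb R^d$ of Gaussian measure at most $\gamma$. Then*

$$\Pr[w\in\Gamma_D]\le2m\delta'+e^m\gamma^{1/(4m+2)}.$$

*Proof.* Let $\pi_t$ be the conditional law of $D$ given $w,w_1,\dots,w_t$. Then $\pi_0$ depends only on $w$, and $\pi_m$ depends only on $S$.

The $w_t$ are independent given $w$, so averaging the privacy inequality gives $\pi_t(\mathcal E)\le e\,\pi_{t-1}(\mathcal E)+\delta'$ for every $\mathcal E$. For $\mathcal E=\{D:\pi_t(D)>e^2\pi_{t-1}(D)\}$, this implies $\pi_t(\mathcal E)\le\pi_t(\mathcal E)/e+\delta'$, so $\pi_t(\mathcal E)\le2\delta'$. Hence, except with probability $2m\delta'$, the output satisfies $\pi_m(D)\le e^{2m}\pi_0(D)$. It follows that

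$$\Pr[w\in\Gamma_D]\le2m\delta'+e^m\sum_D\mathbb E\big[\sqrt{\pi_m(D)}\,\phi_D(w)\big],\qquad\phi_D=\sqrt{\pi_0(D)}\,\mathbf 1_{\Gamma_D}.$$

The vector $\bar w=\sum_tw_t/\sqrt{m(m+1)}$ is standard Gaussian. Given $S$, the law of $w$ is $\mathcal N(\rho\bar w,(1-\rho^2)I)$ with $\rho^2=m/(m+1)$. Therefore $\mathbb E[\phi_D(w)\mid S]=T_\rho\phi_D(\bar w)$.

Write $\pi(D)=\mathbb E\pi_0(D)=\mathbb E\pi_m(D)$. Cauchy–Schwarz, hypercontractivity and Hölder's inequality give

$$\mathbb E\big[\sqrt{\pi_m(D)}\,\phi_D(w)\big]\le\sqrt{\pi(D)}\,\|\phi_D\|_{L^{1+\rho^2}}\le\pi(D)\,\gamma^{\frac1{1+\rho^2}-\frac12}.$$

The exponent equals $1/(4m+2)$, and $\sum_D\pi(D)=1$. □

### 6.3 Completing the proof

**Step 1: the algorithm must reject the spiked agents.** We have

$$\mathbb E\Big\|\sum_{\chi_i=0}\tilde G_i\Big\|_2\le\sqrt N\,\mathbb E\|G\|_2+N\,\mathbb E\|G-\tilde G\|_2=o(N).$$

So with probability $1-o(1)$, there are $(1/2\pm o(1))N$ unspiked agents, and their records sum to at most $(1+o(1))bI$. Giving each of them weight $1-o(1)$ is feasible. The algorithm's output therefore satisfies $\mathbb E\sum_iy_i\ge(1/2-o(1))N$.

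Test the constraint on the unit vector $\hat x=x(w)$. The inner product $\langle\hat x,x(w_t)\rangle$ is an average of $d$ independent signs with mean $\frac2\pi\arcsin\frac1{\sqrt2}=\frac12$. Also $\mathbb E|\hat x^\top\tilde G_i\hat x|\le\sqrt{2/d}$. Thus

$$\mathbb E\Big|\hat x^\top A_i\hat x-\frac12-\frac{\chi_i}{128}\Big|=o(1).$$

The output is feasible with probability $1-c$, and $b\le N/4$. Hence

$$\frac12\,\mathbb E\sum_iy_i+\frac1{128}\,\mathbb E\sum_i\chi_iy_i\le\frac N4+o(N).$$

This forces $\mathbb E\sum_i\chi_iy_i=o(N)$, and then $\mathbb E\sum_i(1-\chi_i)(1-y_i)=o(N)$. Fix an agent $i$, in group $t$, with

$$\mathbb E[y_i\mid\chi_i=1]+\mathbb E[1-y_i\mid\chi_i=0]=o(1).$$

**Step 2: its rule works on fresh records.** Let $f(Y)=h_i(I/2+Y/8)$ when $\|Y\|_2\le4$, and $f(Y)=0$ otherwise. Draw a fresh $G$ and a fresh $\xi\sim\mathcal N(0,I_d)$, and put $x=x(w+\xi)$.

Modify the input by replacing $(\xi_t,\chi_i,G_i)$ with $(\xi,1,G)$. This changes only group $t$, and the new input has the law of the original conditioned on $\chi_i=1$. By group privacy,

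$$\mathbb Ef(\tilde G+xx^\top/4)\le e\,\mathbb E[y_i\mid\chi_i=1]+\delta'=o(1).$$

In the same way, $\mathbb E[1-f(\tilde G)]=o(1)$. Replacing $\tilde G$ by $G$ changes both expectations by $o(1)$. Markov's inequality now gives $\Pr[x\in D_f]=1-o(1)$.

**Step 3: contradiction.** For a subset $D$ of the cube, let

$$\Gamma_D=\{w':\Pr_\xi[x(w'+\xi)\in D]\ge1/2\}.$$

By Step 2, $\Pr[w\in\Gamma_{D_f}]=1-o(1)$. The point $x(w+\xi)$ is uniform on the cube, so each $\Gamma_D$ has Gaussian measure at most $2\nu(D)$. By Lemma 6.1, this is at most $2e^{-\sqrt d}$ for every possible value of $D_f$.

The map from $S$ to $D_f$ is $(1,\delta')$-DP, where the $\chi_j$ and $G_j$ count as internal coins. Lemma 6.2 and $m=o(d^{1/4})$ give

$$\Pr[w\in\Gamma_{D_f}]\le2m\delta'+2\exp\Big(m-\frac{\sqrt d}{6m}\Big)=o(1).$$

For small enough $c$ this is a contradiction. □

## 7 PROOF OF THEOREM 1.3

*Proof of (i).* By rescaling the feasible family, assume $U=1$. Let $K=1/q$, $a=\alpha/3$, $\delta_0=\delta/6$ and $r=\lceil3K\log(N/\delta_0)\rceil$.

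In each of $r$ independent rounds, every agent joins one of $K$ markets uniformly at random. In a market $R$, compute the maximizer $x\in[0,1]^R$ of

$$Q(x)=\sum_{j\in R}\Big(v_jx_j-\frac a2x_j^2\Big)\qquad\text{subject to }Kx\text{ being feasible}.$$

Let $\bar x_j$ be agent $j$'s average weight over the rounds. With independent $\xi_j\sim\mathcal N(0,\sigma^2)$ and $\sigma=a/\sqrt{2\log(N/\delta_0)}$, output

$$y_j=\min\{\bar x_j,\ \max\{0,\bar x_j-a+\xi_j\}\}.$$

**Utility.** The vector $\bar x$ is the average of the $rK$ feasible vectors $Kx$, and $0\le y\le\bar x$. So $y$ is feasible. Each market is a sample of rate $q$, so $\mathbb E\sum_jv_j\bar x_j\ge\mathsf{SUB}_{q,1}(S)-aN/2$. The last step loses at most $a+\sigma\le2a$ per agent in expectation. The total loss is at most $\alpha N$.

**Privacy.** Fix an agent $i$ and a market containing it. Let $x$ be the optimum of that market, and let $x^0$ be the optimum with $x_i$ forced to zero. The latter does not depend on $i$'s type.

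Zeroing coordinate $i$ of $x$ gives a feasible point $x^-$ with $Q(x^-)\ge Q(x)-1\ge Q(x^0)-1$. Strong concavity gives $\|x^--x^0\|_2^2\le2/a$. Thus changing $i$'s type moves the other weights in this market by squared distance at most $8/a$. Markets without $i$ do not change.

By a Chernoff bound, except with probability $Ne^{-r/(3K)}\le\delta_0$, no agent shares a market with $i$ in more than $2qr$ rounds. Condition on such a choice of markets, and let $e_{jt}$ be the change in $j$'s weight in round $t$. For each $j$, at most $2qr$ of these changes are nonzero. By Cauchy–Schwarz,

$$\sum_{j\ne i}\Big(\frac1r\sum_te_{jt}\Big)^2\le\frac{2qr}{r^2}\sum_t\sum_{j\ne i}e_{jt}^2\le\frac{16q}a.$$

By the assumption on $q$, the Gaussian mechanism makes $(\bar x_j+\xi_j)_{j\ne i}$ private with parameters $(\epsilon,\delta_0)$. The outer minimum matters only if some $\xi_j>a$, which has probability at most $\delta_0$. The total additive privacy error is at most $2\delta_0+(1+e)\delta_0\le\delta$. □

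*Proof of (ii).* Give each agent $j$ of $S$ a block of $K$ slots. Independently with probability $q$, make the block *heavy* by filling it with $K$ copies of $j$. Otherwise make it *light*, with one copy in a uniformly random slot and the other slots empty. The resulting input always contains $S$.

Let $w_j^+$ and $w_j^-$ be the expected total weight of the copies of $j$, given that its block is heavy or light respectively. A light block becomes heavy by changing the $K-1$ slots other than the occupied one. Joint privacy protects each of these changes from the occupant. Applying group privacy and averaging over the occupied slot gives

$$w_j^-\le\frac eKw_j^++eK\delta U.$$

Since $e/(qK)\le\alpha$,

$$V\le\sum_jv_j(qw_j^++w_j^-)\le(1+\alpha)\sum_jqv_jw_j^++e\delta UKN.$$

The last sum is the expected value placed on heavy blocks. Whenever the output is feasible, so is its restriction to these blocks. That restriction is supported on a sample of rate $q$ and gives each sampled agent weight at most $UK=(3U/\alpha)/q$. The sum is therefore at most $\mathsf{SUB}_{q,3U/\alpha}(S)+\beta UKN$, which proves the claim. □

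**Corollary 7.1.** *There is an absolute constant $c>0$ such that the following holds for $d\ge4$, $b\ge1$, $\epsilon\le c$ and $\delta,\beta\le c\epsilon/\log d$. Suppose an $(\epsilon,\delta)$-JDP algorithm for (1), with empty slots allowed, is feasible with probability $1-\beta$ and has expected value at least $0.9\,\mathsf{OPT}$ on every input. Then $b\ge c\log d/\epsilon$. This holds even for diagonal matrices and fractional outputs.*

*Proof.* Let $r=\lfloor\log_4d\rfloor$, and split $N=2r\lceil b/r\rceil\le2(b+r)$ agents into $2r$ equal classes. For each union of $r$ classes, use one diagonal coordinate to limit its total weight to $b$. This takes at most $4^r\le d$ coordinates.

Uniform weights $2b/N$ are feasible, so every input containing these agents has $\mathsf{OPT}\ge2b$. On the other hand, any $r$ agents share a constraint. Hence, for every $U$,

$$\mathsf{SUB}_{q,U}\le b\,\mathbb E\lceil|R|/r\rceil\le b(1+qN/r).$$

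Apply Theorem 1.3(ii) with $\alpha=0.1$, so that $q\le60\epsilon$. It gives

$$1.8b\le1.1b\,(1+120\epsilon+120\epsilon b/r)+24cb.$$

For small $c$ this forces $b\ge r/(200\epsilon)$. □
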